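# The Exact Success Rate of ReLU Network Training and a Sharp Threshold for Over-specification

Claude

*Autonomous unpublished manuscript*

## Abstract

Trainability, the probability that enough neurons are alive at initialization, bounds the success rate of training from above. We compute the success rate itself for a basic task: learning one leaky ReLU neuron by gradient flow on both layers of a shallow ReLU network. Every neuron carries an explicit scalar, its charge. From a small initialization, the loss converges to zero if and only if charges of both signs are present. This gives the success probability at every width. Under the He initialization in high dimension, that probability tends to zero as the width grows, although the trainability is one. We then keep the initialization at the mean-field scale and prove a sharp threshold in the input dimension $d$. For an explicit $\rho>1$, a network of width $(\rho-\varepsilon)^d$ is trapped forever at a constant loss, while a network of width $(\rho+\varepsilon)^d$ reaches loss $\varepsilon$ in time $O(d)$. The threshold persists for nearby targets with any number of neurons. Balancing the two layers at initialization reduces the required width to two.

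## 1. Introduction

Networks with more neurons than their task requires are called over-specified, and they are widely reported to be easier to train. Shin and Karniadakis (2019) quantified one reason. They defined trainability as the probability that enough neurons are alive at initialization, and showed that it bounds the training success rate from above. In their experiments the success rate grows with the width as well. The bound leaves two questions open: what is the success rate, and how much over-specification brings it close to one?

Mean-field theory gives a qualitative answer. At infinite width, gradient flow can only converge to a global minimizer (Chizat and Bach, 2018; Wojtowytsch, 2020). Bach and Chizat (2022) leave the required number of neurons open, and their experiments suggest that a modest excess is enough. Exponential width is sufficient for certain modified dynamics (Chizat, 2022; Akiyama and Suzuki, 2021). Polynomial width tracks the infinite-width limit under additional assumptions (Glasgow, Wu and Bruna, 2025; Glasgow and Bruna, 2026).

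At finite width, convergence is known for one ReLU target neuron (Xu and Du, 2023), for a linear target (Tinaz, Xie and Soltanolkotabi, 2026), and for two positive neurons learned by two (Li et al., 2026). In the other direction, spurious minima exist (Safran and Shamir, 2018) and can persist at every width (Zimmermann et al., 2026). Boursier and Flammarion (2025) give a three-point data set on which small initialization fails at any width. Wang and Yang (2026) construct an initialization for which following the mean-field path requires a width exponential in a power of the inverse accuracy.

None of these works locates the width at which training starts to succeed. We do so for the leaky ReLU target $\max\{v\cdot x,\ \beta\,v\cdot x\}$ with $0<\beta<1$. It is convex and monotone in a single variable, and two neurons represent it exactly. It lies between the tractable cases $\beta=0$ and $\beta=1$ cited above. Our contributions are as follows.

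- We give an explicit condition on a small initialization that is both necessary and sufficient for successful training. It yields the exact success rate at every width.
- We show that, under the He initialization, widening a network can drive its success rate to zero.
- At the mean-field scale, we prove matching lower and upper bounds on the width, with an explicit exponential rate. The lower bound allows infinite training time. Both bounds are stable under perturbations of the target.
- We show that a balanced initialization removes the dependence on the dimension.

Our results concern gradient flow on the population loss, for networks without biases. They do not settle how much over-parameterization is needed to interpolate a finite data set.

Section 2 introduces the model and the charge. Section 3 contains the main theorems, Section 4 treats the balanced initialization, and Section 5 evaluates the formulas. The longer proofs are in the appendices.

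## 2. Mathematical Setup

Let $\phi(t)=\max\{t,0\}$ and $\phi_w(x)=\phi(w\cdot x)$. Fix $\beta\in(0,1)$ and a unit vector $v\in\mathbb R^d$, where $d\ge2$. The network, the target and the loss are
$$f=\sum_{j=1}^m a_j\phi_{w_j},\qquad f^*=\phi_v-\beta\phi_{-v},\qquad \mathcal L=\mathbb E_{x\sim N(0,I_d)}\,(f(x)-f^*(x))^2 .$$
By homogeneity, any other rotation-invariant input law with a finite nonzero second moment only multiplies $\mathcal L$ by a constant.

All neurons $z_j=(a_j,w_j)$ follow the gradient flow $\dot z_j=-\nabla_{z_j}\mathcal L$. In line with the convention $\phi'(0)=0$, a neuron that reaches $w_j=0$ stays there. The loss is nonincreasing, and we write $\mathcal L_\infty$ for its limit. The *mass* of a set of neurons is the sum of their $|z_j|^2$.

### 2.1 Weight Initialization

We consider
$$z_j(0)=\sqrt{\frac{\alpha}{md}}\;(\tau\xi_{j,0},\,\xi_j),\qquad (\xi_{j,0},\xi_j)\ \text{i.i.d. } N(0,I_{d+1}). \tag{1}$$
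For bounded $\tau$ and large $d$, the total mass is close to $\alpha$ at every width. This is the mean-field scaling. With $\tau=1$, all weights have the same variance. With $\tau=\sqrt{d/m}$, (1) is a multiple of the He initialization $w_j\sim N(0,\frac2dI_d)$, $a_j\sim N(0,\frac2m)$ (He et al., 2015).

### 2.2 The Charge of a Neuron

Let $\theta$ be the angle between $w$ and $v$, and let $w^\perp$ be the component of $w$ orthogonal to $v$. Put
$$b=\frac{1-\beta}{\pi},\qquad A(\theta)=1-b\theta,\qquad G(\theta)=b\sin\theta+A(\theta)\cos\theta,\qquad H(\theta)=\frac{\sin\theta}{A(\theta)} .$$
We have $G'=-A\sin\theta$, $G(\pi/2)=b$ and $G(\pi)=-\beta$. Hence $G$ has a single zero $\theta_0$, which is simple and lies in $(\pi/2,\pi)$. Since $H'=G/A^2$, the function $H$ has a unique, nondegenerate maximum at $\theta_0$. Therefore
$$\psi(\theta)=\operatorname{sign}(\theta_0-\theta)\sqrt{1-H(\theta)^2/H(\theta_0)^2}$$
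is $C^1$, decreases strictly from $1$ to $-1$, and has a simple zero at $\theta_0$. We write $G(w)=|w|G(\theta)$ and $\Psi(w)=|w|\psi(\theta)$.

**Definition.** The *charge* of a neuron $z=(a,w)$ is $\chi(z)=a+\Psi(w)$. A neuron is *positive* or *negative* according to the sign of its initial charge. It is *$\zeta$-regular* if $|\chi(z)|\ge\zeta|z|$ and $|w^\perp|\ge\zeta|z|$ at initialization.

While the network output is small, each neuron approximately follows the *free flow*
$$\dot a=G(w),\qquad \dot w=a\nabla G(w). \tag{2}$$
This alignment phase was identified by Maennel, Bousquet and Gelly (2018). For our target it is integrable.

**Lemma 1.** *Along (2) with $w^\perp(0)\neq0$, the quantities $a^2-|w|^2$ and $w^\perp/A(\theta)$ are constant, and*
$$\frac{d}{dt}\big(a\pm\Psi(w)\big)=\pm\,\omega(\theta)\,\big(a\pm\Psi(w)\big),$$
*where $\omega=G/\psi$ is continuous and positive on $[0,\pi]$.*

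*Proof.* See Appendix A. ∎

Thus the eventual sign of $a$ under the free flow is the sign of the charge. It need not be the initial sign of $a$.

## 3. Success Rate of ReLU Networks

### 3.1 A Necessary and Sufficient Condition

**Theorem 2.** *For every $\zeta>0$ there are $\alpha_0,c>0$, depending only on $\beta$ and $\zeta$, such that the following holds for all $d$ and $m$. Suppose that all neurons are $\zeta$-regular and that their initial mass is $\alpha\le\alpha_0$.*

1. *If all neurons are positive, then $f\to\phi_v$ and $\mathcal L_\infty=\beta^2/2$. If all are negative, then $f\to-\beta\phi_{-v}$ and $\mathcal L_\infty=1/2$.*
2. *If the positive and the negative neurons each have initial mass at least $\zeta\alpha$, then $\mathcal L_\infty\le\alpha^c$. If also $\alpha\le\alpha_1(\beta,\zeta,m)$, then $\mathcal L_\infty=0$.*

*Proof.* See Appendix C. ∎

Related conditions on the initial neurons appear for orthogonal inputs (Boursier, Pillaud-Vivien and Flammarion, 2022) and for the correlation loss (Şimşek, Bendjeddou and Hsu, 2024). Since ours is necessary as well as sufficient, it determines the success rate. Below, $\Phi$ is the standard normal distribution function.

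**Corollary 3.** *Let $S_m(p)=1-p^m-(1-p)^m$.*

1. *Let the neurons be initialized as $\sigma$ times i.i.d. copies of a random vector $z$, with $\chi(z)\ne0$ and $w^\perp\neq0$ almost surely. Then*
$$\lim_{\sigma\to0}\Pr(\mathcal L_\infty=0)=S_m\big(\Pr(\chi(z)<0)\big).$$
2. *Let the inputs be uniform on the unit ball and let the target be $\sqrt d\,f^*$, so that the labels are of order one. Under the unscaled He initialization,*
$$\lim_{d\to\infty}\Pr(\mathcal L_\infty=0)=S_m\Big(\Phi\big(-\psi(\pi/2)\sqrt m\,\big)\Big).$$

*Proof.* See Appendix C. ∎

In part 2 no neuron is born dead, so the trainability equals one for every $m\ge2$. The success rate nevertheless decays exponentially in $m$. The He initialization shrinks the output weights as the width grows, and the positive term $\Psi(w)$ then decides the sign of every charge.

### 3.2 The Threshold for Over-specification

Corollary 3 fixes the width before taking a limit. We now fix $\alpha$ and let the width grow with the dimension. Define
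$$\rho_\tau=\min_{0<\theta\le\theta_0}\frac{\sqrt{1+\psi(\theta)^2/\tau^2}}{\sin\theta}\quad(\tau>0),\qquad \rho_0=\frac1{\sin\theta_0}.$$
These numbers exceed one, because $\psi(\pi/2)>0$.

**Theorem 4.** *Use the initialization (1) with $\tau=\tau_d\to\tau_\infty\in[0,\infty)$, and put $\rho=\rho_{\tau_\infty}$. For every $\varepsilon\in(0,\rho-1)$ there are $\alpha_0,C>0$ such that, for each fixed $\alpha\le\alpha_0$, the following hold with probability tending to one as $d\to\infty$.*

1. *If $m\le(\rho-\varepsilon)^d$, then $f\to\phi_v$ and $\mathcal L_\infty=\beta^2/2$.*
2. *If $m\ge(\rho+\varepsilon)^d$, then $\mathcal L(t)\le\varepsilon$ for all $t\ge Cd$.*

*For the He ratio $\tau=\sqrt{d/m}$, both statements hold with $\rho=\rho_0$ whenever $m\to\infty$.*

*Proof.* See Appendix D. ∎

Below the threshold, the network ends up no better than a single neuron. Part 2 does not follow from Theorem 2: the negative neurons carry an exponentially small share of the mass, and exponentially many neurons are not regular.

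The threshold does not rely on the exact symmetry of the target.

**Theorem 5.** *Fix $\varepsilon$ and a sufficiently small $\alpha$ as in Theorem 4. There is $\delta>0$ such that Theorem 4 holds for every target*
$$f^*=\phi_v-\sum_{i=1}^k c_i\phi_{v_i},\qquad c_i>0,\quad \sum_ic_i=\beta,\quad |v_i|=1,\quad |v_i+v|\le\delta,$$
*with $k$ arbitrary. In part 1 the conclusion becomes that $f$ converges to a single neuron and $\mathcal L_\infty\ge\beta^2/2-\varepsilon$.*

*Proof.* See Appendix E. ∎

## 4. Balanced Initialization

We have $|\Psi(w)|<|w|$ whenever $w^\perp\neq0$. So if $|a|=|w|$, the charge has the sign of $a$, and we can choose it without knowing the target. This balancing is a common convenience in analyses of training. Here it changes the required width from exponential to constant.

**Corollary 6.** *Let $m\ge2$ and $d\ge3$. Let the $w_j$ be uniform on the sphere of radius $\sqrt{\alpha/(2m)}$, and let $a_j=(-1)^j|w_j|$. With probability at least $1-m4^{2-d}$, we have $\mathcal L_\infty\le\alpha^c$ if $\alpha\le\alpha_0(\beta)$, and $\mathcal L_\infty=0$ if $\alpha\le\alpha_1(\beta,m)$.*

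*Proof.* A uniform unit vector has a projection of length at most $t$ on a given $(d-2)$-dimensional subspace with probability $t^{d-2}$. So, with the stated probability, $\sin\theta_j\ge1/4$ for all $j$. All neurons are then $\zeta(\beta)$-regular, and each sign carries at least a third of the mass. Apply Theorem 2. ∎

With independent random signs instead, Corollary 3 gives the success rate $1-2^{1-m}$ in every dimension.

## 5. Numerical Examples

We evaluate the formulas at the common slope $\beta=0.01$; no simulation is involved. Here $\theta_0\approx2.70$ and $\psi(\pi/2)\approx0.723$. Corollary 3 gives the following success rates.

| Width $m$ | 2 | 3 | 5 | 10 | 30 | 100 |
|---|---|---|---|---|---|---|
| Trainability | 1 | 1 | 1 | 1 | 1 | 1 |
| He initialization | 0.26 | 0.28 | 0.24 | 0.11 | $10^{-3}$ | $2\cdot10^{-11}$ |
| Balanced, random signs | 0.50 | 0.75 | 0.94 | 0.998 | $\approx1$ | $\approx1$ |

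The bases in Theorem 4 are $\rho_1\approx1.21$ and $\rho_0\approx2.33$. At $d=100$, the numbers $\rho^d$ are about $10^8$ and $10^{37}$.

## 6. Conclusion

For a leaky ReLU target, the success of training from a small initialization is decided by the signs of an explicit function of the initial weights. This yields the success rate and the exponential width at which over-specification starts to work. Trainability can therefore overestimate the success rate by an exponential factor, and the ratio between the scales of the two layers can matter far more than the width. Networks with biases, finite training sets and initializations of large mass remain to be studied.

## Appendix A. Notation and Proof of Lemma 1

Put $\langle f,h\rangle=2\,\mathbb E[fh]$, so that $\|\phi_w\|=|w|$ and $\mathcal L=\frac12\|f^*-f\|^2$. The constants $c,C$ never depend on $d$ or $m$. Let $K(w,y)=\langle\phi_w,\phi_y\rangle$ and $k=\nabla_wK$. For unit vectors $u,y$ at angle $\theta$ (Cho and Saul, 2009),
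$$K(u,y)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},\qquad k(u,y)=\frac{\sin\theta\,u+(\pi-\theta)\,y}{\pi}.$$
In particular,
$$|k(u,y)-y|\le C|u-y|^2,\qquad |k(u,y)|\le C|u+y|^2. \tag{3}$$
The function $K(\cdot,y)$ is $C^2$ away from the origin. Its second derivative at $u$ in a unit direction $e\perp u$ is
$$n(y)=\frac1\pi\Big(|\Pi_uy|+\frac{(e\cdot y)^2}{|\Pi_uy|}\Big),\qquad \Pi_u=I-uu^\top. \tag{4}$$

Let $g(w)=\langle f^*-f,\phi_w\rangle$. The gradient flow is $\dot a=g(w)$, $\dot w=a\nabla g(w)$. Changing the residual $f^*-f$ by $h$ changes $\nabla g$ by at most $\|h\|$. We always assume initial mass at most one, so $\|f^*-f\|\le3$ at all times, and
$$|\dot z_j|\le3|z_j|. \tag{5}$$
In the variables $u=w/|w|$, $s=a/|w|$ and $p=a|w|$, we have $f=\sum_jp_j\phi_{u_j}$ and, for $s\neq0$,
$$\dot u=s\,\Pi_u\nabla g(u),\qquad \dot s=(1-s^2)\,g(u),\qquad \dot p=(s+s^{-1})\,p\,g(u). \tag{6}$$
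Finally, let $\Omega_\pm(r)=\{z:\ |s\mp1|\le r,\ |u\mp v|\le r\}$.

**Proof of Lemma 1.** The formulas above give $\langle f^*,\phi_w\rangle=G(w)$ and $\nabla G(w)=b\sin\theta\,u+Av$. Along (2),
$$\dot w^\perp=sb\sin\theta\;w^\perp,\qquad \dot\theta=-sA\sin\theta,\qquad \dot A=sb\sin\theta\;A .$$
So $w^\perp/A$ is constant. Since $\beta\le A\le1$, the vector $w^\perp$ never vanishes.

Both $a^2$ and $|w|^2$ have derivative $2aG(w)$. So does
$$\Psi^2=|w|^2-\frac{|w^\perp|^2}{A^2H(\theta_0)^2}.$$
The functions $G$ and $\psi$ have the same sign and the same simple zero, so $\omega=G/\psi$ is continuous and positive. It follows that $\dot\Psi=\omega a$ where $\Psi\ne0$, and everywhere by continuity. Also $\dot a=G(w)=\omega\Psi$. Add and subtract these two equations. ∎

## Appendix B. Three Stages of Training

**Lemma 7 (alignment).** *There is $c=c(\beta,\zeta)>0$ such that the following holds for small $\alpha$. If the initial mass is at most $\alpha$, then at a time $t_1=O(\log\frac1\alpha)$ every $\zeta$-regular neuron lies in $\Omega_\pm(\alpha^c)$, according to the sign of its charge. Up to time $t_1$, no neuron's mass changes by more than a factor $\alpha^{-1/2}$.*

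*Proof.* Take a regular neuron, and rescale it so that $|z(0)|=1$. Let $\bar z$ be its free orbit and let $\omega_0=\min\omega$. By Lemma 1,
$$|\chi(\bar z)|\ge\zeta e^{\omega_0t},\qquad |\bar a-\Psi(\bar w)|\le2,\qquad \beta\zeta\le|\bar w^\perp|\le1/\beta .$$
Thus $\bar a$ and $\Psi(\bar w)$ equal $\chi/2+O(1)$, while $|\bar w|=|\chi|/2+O(1)$ and $\sin\theta=O(1/|\chi|)$. The sign of $\Psi$ tells on which side of $\theta_0$ the angle lies. Hence $\bar z(t)\in\Omega_\pm(Ce^{-\omega_0t})$ for large $t$.

We have $|\bar w|\ge\beta\zeta$ and $\bar a^2\le|\bar w|^2+1$. So the vector field (2) is $C(\zeta)$-Lipschitz within distance $\beta\zeta/2$ of the orbit. By (5), the true field differs from it by at most $\|f\||z|\le\alpha e^{9t}$. Grönwall's inequality gives $|z-\bar z|\le\alpha e^{C_1t}$, with $C_1\ge6$, as long as this bound is below $\beta\zeta/2$. Take $t_1=\log(1/\alpha)/(2C_1)$. The last claim follows from (5). ∎

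For disjoint sets $J_\pm$ of neurons, possibly empty, write $P_\pm=\sum_{j\in J_\pm}|p_j|$. Put $\gamma_+=1$ and $\gamma_-=\beta$.

**Lemma 8 (growth).** *Let $r$ be small and $T=r^{-1/2}$. Suppose that at time $0$ the neurons of $J_\pm$ lie in $\Omega_\pm(r)$ and $P_\pm\le\gamma_\pm+r$. Suppose that the remaining neurons have mass at most $r^2$ on $[0,T]$. Then the neurons of $J_\pm$ stay in $\Omega_\pm(Cr)$ on $[0,T]$. For each sign with $P_\pm(0)\ge\exp(-r^{-1/4})$, we have $|P_\pm(T)-\gamma_\pm|\le Cr$.*

*Proof.* Put $R=r^{9/10}$, so that $R^2T\le r$. We argue as long as both sets lie in $\Omega_\pm(R)$ and $P_\pm\le2\gamma_\pm$. The map $z\mapsto-z$ exchanges the two sets, and exchanges $\gamma_+$ with $\gamma_-$. So it suffices to treat $J_+$, and we drop the subscript.

Let $y_j=u_j-v$ and $\bar y=\sum_jp_jy_j/P$. By (3),
$$\nabla g(u_j)=(\gamma-P)v-P\bar y+O(R^2),\qquad g(u_j)=\gamma-P+O(R^2).$$
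Then (6) gives
$$\dot y_j=-(\gamma-P)y_j-P\bar y+O(R^2),\qquad \dot p_j=2p_j\big(\gamma-P+O(R^2)\big).$$
The weights $p_j/P$ change at relative rate $O(R^2)$. Therefore
$$\dot{\bar y}=-\gamma\bar y+O(R^2),\qquad \dot P=2P\big(\gamma-P+O(R^2)\big). \tag{7}$$
So $|\bar y|$ and $(P-\gamma)_+$ are at most $re^{-\gamma t}+CR^2$, and their integrals over $[0,T]$ are $O(r)$. Now
$$\tfrac{d}{dt}|y_j|\le(P-\gamma)_+|y_j|+2\gamma|\bar y|+CR^2,\qquad \tfrac d{dt}|1-s_j|\le C\big((P-\gamma)_++R^2\big)|1-s_j| .$$
Hence $|y_j|$ and $|1-s_j|$ are at most $Cr<R$, and the estimates hold on all of $[0,T]$. The logistic equation in (7) brings $P$ from $\exp(-r^{-1/4})$ to within $Cr$ of $\gamma$ in time $O(r^{-1/4})<T$, and keeps it there. ∎

The last stage may last forever, and it has no linear restoring force. Let $u_*$ be a unit vector and $\gamma>0$. Put $R_*=f^*-\gamma\phi_{u_*}$ and $g_*(w)=\langle R_*,\phi_w\rangle$. In the rest of this appendix, $\theta$ denotes the angle between $u$ and $u_*$. We call $(\gamma,u_*)$ a *trap* if $g_*(u_*)=0$ and, for all unit $u$ with $\theta\le1$,
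$$-g_*(u)\ge c\theta^3,\qquad \partial_\theta g_*(u)\le-c|g_*(u)|,\qquad u_*\cdot\nabla g_*(u)\ge0. \tag{8}$$
For the leaky ReLU target, $(1,v)$ is a trap. Indeed,
$$g_*=-\tfrac\beta\pi(\sin\theta-\theta\cos\theta),\qquad \partial_\theta g_*=-\tfrac\beta\pi\theta\sin\theta,\qquad v\cdot\nabla g_*=\tfrac\beta\pi(\theta-\sin\theta\cos\theta).$$

**Lemma 9 (trapping).** *Let $(\gamma,u_*)$ be a trap and let $\eta$ be small. Let $J$ be a set of neurons, with output $f_J$ and $P=\sum_{j\in J}p_j$. Suppose that at time $0$ the quantities $|P-\gamma|$, $|s_j-1|$ and $|u_j-u_*|$, for $j\in J$, are at most $\eta^3$. Let $D(t)$ be the mass of the other neurons. As long as*
$$D(t)^{1/6}+\int_0^tD^{1/6}\le\eta, \tag{9}$$
*we have*
$$\|f_J-\gamma\phi_{u_*}\|+|P-\gamma|\le C\eta^3,\qquad |s_j-1|+|u_j-u_*|\le C\eta\quad(j\in J).$$
*If there are no other neurons, then $f\to\gamma\phi_{u_*}$.*

The descent direction in Step 1 is of the kind used by Zhou, Ge and Jin (2021) and Xu and Du (2023) near global minimizers. Here it is used near a spurious limit.

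*Proof.* Let $e=\gamma\phi_{u_*}-f_J$ and
$$E=\mathcal L(f_J)-\tfrac12\|R_*\|^2=\tfrac12\|e\|^2-\sum_jp_jg_*(u_j),$$
where all sums are over $J$. We argue as long as $|s_j-1|\le\frac12$, $\theta_j\le1$, $P\in[\gamma/2,2\gamma]$, and $E$ is below a small constant.

By (8), $\|e\|^2+\sum_jp_j\theta_j^3\le CE$. Hölder's inequality gives $\sum_jp_j\theta_j^2\le CE^{2/3}$. Let $q=\gamma u_*-\sum_jp_ju_j$. The odd part of $e$ is $q\cdot x/2$, so $|q|\le C\sqrt E$. Taking the inner product of $q$ with $u_*$ gives $|P-\gamma|\le C\sqrt E$.

*Step 1: a gradient inequality.* Let $F_j=2\,\mathbb E[(R_*+e)\mathbf 1_{\{u_j\cdot x>0\}}x]$ and $\Delta_j=p_j(\gamma u_*/P-u_j)$. Then
$$\sum_j\Delta_j\cdot F_j=\langle R_*+e,\ e-h\rangle,\qquad h=\gamma\sum_j\frac{p_j}P\big(\phi_{u_*}-\mathbf 1_{\{u_j\cdot x>0\}}u_*\cdot x\big).$$
We bound the three terms of this product.

- First, $\langle R_*+e,e\rangle\ge E$.
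- Second, $\langle R_*,h\rangle=-\gamma\sum_j(p_j/P)\,u_*\cdot\nabla g_*(u_j)\le0$, by (8).
- Third, the $j$-th bracket in $h$ equals $|u_*\cdot x|$ on the double wedge where $u_j\cdot x$ and $u_*\cdot x$ differ in sign, and vanishes elsewhere. In particular $h\ge0$. Subadditivity of $\phi$ gives $e\le|q\cdot x|$. Using polar coordinates in the plane of $u_j$ and $u_*$,
$$\langle e,h\rangle\le C|q|\sum_jp_j\theta_j^2\le CE^{7/6}\le E/2 .$$

Thus $\sum_j\Delta_j\cdot F_j\ge E/2$. Also $\sum_j|\Delta_j|^2/p_j\le CE^{2/3}$. Since $a_j^2=s_jp_j$, the Cauchy–Schwarz inequality yields
$$|\nabla E|^2\ge\sum_ja_j^2|F_j|^2\ge cE^{4/3}.$$

*Step 2: integrability.* The other neurons change $\dot z_j$ by at most $D|z_j|$, and $J$ has bounded mass. Hence
$$\dot E\le-|\nabla E|^2+CD|\nabla E|\le-cE^{4/3}+CD^2 .$$
By (5), $\dot D\le6D$. So $Y=E+D$ satisfies $\dot Y\le-cY^{4/3}+CD$. Since $D\le Y$,
$$\tfrac d{dt}Y^{1/6}\le-c\sqrt Y+CD^{1/6}.$$
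We have $Y(0)\le C\eta^6$, because $g_*$ is $C^2$ with a maximum on the sphere at $u_*$, locally. With (9), this gives $Y^{1/6}+\int_0^t\sqrt Y\le C\eta$.

*Step 3: individual neurons.* We have $|\nabla g-\nabla g_*|\le C\sqrt Y$. By (6) and (8),
$$\dot\theta_j\le-c|g_*(u_j)|+C\sqrt Y .$$
Therefore $\theta_j\le C\eta$ and $\int_0^t|g(u_j)|\le C\eta$. The equation for $s_j$ now gives $|s_j-1|\le C\eta^3$. For small $\eta$, these bounds are stricter than the conditions under which we argued, so those conditions never fail.

If $D\equiv0$, then $E$ is nonincreasing and $\sqrt E$ is integrable. Hence $E\to0$. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 3

**Proof of Theorem 2.** Let $J_\pm$ be the positive and the negative neurons. By Lemma 7, at time $t_1$ they lie in $\Omega_\pm(r)$ with $r=\alpha^c$, and $P_\pm\le\sqrt\alpha$. Each nonempty set has $P_\pm\ge c\zeta\alpha^{3/2}\ge\exp(-r^{-1/4})$. By Lemma 8, at a later time each nonempty set lies in $\Omega_\pm(Cr)$ and satisfies $|P_\pm-\gamma_\pm|\le Cr$.

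If $J_-$ is empty, Lemma 9 gives $f\to\phi_v$. If $J_+$ is empty, apply the map $z\mapsto-z$. It turns the target into $\beta\phi_v-\phi_{-v}$, for which $(\beta,v)$ is a trap by the same calculation as before. This proves part 1.

If both sets are nonempty, then at that time $\mathcal L\le Cr^2$ and the parameter vector has norm less than $3$. This proves the first claim of part 2.

For the second claim, note that the weights stay in the span of $v,w_1(0),\dots,w_m(0)$. So we may take $d=m+1$. We use the following theorem (Kurdyka, 1998, Theorem 1).

> Let $F>0$ be differentiable and definable in an o-minimal structure, on a bounded open set. Then there are $\ell>0$ and an increasing $C^1$ function $\Lambda$, with $\Lambda(0+)=0$, such that $|\nabla(\Lambda\circ F)|\ge1$ on $\{F<\ell\}$.

By the formula for $K$, the loss is globally subanalytic, and hence definable. For each $m'\le m$, apply the theorem on the set of $m'$-neuron parameters with norm less than $4$, all $w_j\ne0$, and $\mathcal L>0$. Call the resulting function $\Lambda_{m'}$.

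Drop a neuron whenever it freezes at $w_j=0$. While $m'$ neurons remain, the trajectory has length at most $\Lambda_{m'}(Cr^2)$. For small $\alpha$ these lengths sum to less than one, so the norm stays below $4$. If $\mathcal L_\infty>0$, the same inequality bounds $|\nabla\mathcal L|$ away from zero for all later times. This contradicts $\mathcal L\ge0$. ∎

**Proof of Corollary 3.** In part 1, almost every draw satisfies the hypotheses of Theorem 2 for some $\zeta>0$ and all small $\sigma$. So the indicator of success converges to the indicator that both signs occur. Apply dominated convergence.

In part 2, divide all parameters by $d^{1/4}$ and rescale time. This gives the flow for the target $f^*$, with an initial mass that tends to zero in probability. Before the rescaling, $|w_j|\to\sqrt2$ and $\theta_j\to\pi/2$. Hence the charges converge in law to the independent variables $a_j+\sqrt2\,\psi(\pi/2)$. Each of these is negative with probability $\Phi(-\psi(\pi/2)\sqrt m)$.

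By taking $\zeta$ small, we ensure with limiting probability arbitrarily close to one that every neuron is $\zeta$-regular and carries a fraction $\zeta$ of the mass. The constants in Theorem 2 do not depend on $d$, so the claim follows. ∎

## Appendix D. Proof of Theorem 4

We first show that negative neurons of tiny mass suffice, even when irregular neurons outweigh them.

**Proposition 10.** *There is $\kappa=\kappa(\beta)>0$ with the following property. Given $\zeta,\varepsilon>0$, let $\alpha$ be small in terms of $\beta,\zeta,\varepsilon$, and let $D_0$ be small in terms of these and $\alpha$. Suppose that initially:*

- *the total mass is at most $\alpha$;*
- *the $\zeta$-regular positive neurons have mass at least $\alpha/4$;*
- *all other neurons together have mass at most $D_0$;*
- *the $\zeta$-regular negative neurons have mass at least $D_0^{1+\kappa}$.*

*Then $\mathcal L(t)\le\varepsilon$ for $t\ge C\log(1/D_0)$.*

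*Proof.* Fix a small $\eta$, in terms of $\beta$ and $\varepsilon$, before choosing $\alpha$. The constants $c_\alpha,C_\alpha$ may depend on everything except $D_0$, $d$ and $m$. Let $J$ be the set of regular positive neurons, and call the regular negative neurons *seeds*.

*Step 1: the plateau.* Apply Lemma 7, and then Lemma 8 to $J$ and the seeds. This takes time at most $C_\alpha$, during which the neurons outside $J$ have mass at most $C_\alpha D_0$. Restart the clock at the end. Then $J$ satisfies the hypotheses of Lemma 9 for the trap $(1,v)$. The seeds lie in $\Omega_-(\eta)$ and have mass at least $c_\alpha D_0^{1+\kappa}$.

Let $t_*$ be the first time at which equality holds in (9). Since $D(t)\le C_\alpha D_0e^{6t}$, we have $t_*\to\infty$ as $D_0\to0$. On $[0,t_*]$, Lemma 9 gives
$$\|f^*-f+\beta\phi_{-v}\|\le C\eta^3. \tag{10}$$

*Step 2: growth rates.* On the unit sphere of $\mathbb R^{d+1}$, define $V(a,w)=-2\beta aK(w,-v)$. By (10) and homogeneity, every neuron and its direction $\hat z=z/|z|$ satisfy
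$$\tfrac d{dt}\log|z|^2=2V(\hat z)+O(\eta^3),\qquad \dot{\hat z}=\tfrac12\operatorname{grad}V(\hat z)+O(\eta^3), \tag{11}$$
the second equation holding where $w\ne0$.

In the variables of Appendix A, $V=-\frac{2s}{1+s^2}\beta K(u,-v)$. Its maximum is $\beta$. This value is attained only at $s=-1$, $u=-v$, and the maximum is nondegenerate. Put $U=\beta-V$. There is $\nu=\nu(\beta)\le\beta/4$ such that, on $\mathcal N=\{U\le\nu\}$, both $U$ and $|\operatorname{grad}V|^2$ are comparable to the squared distance from the maximizer. On $\mathcal N$, (11) gives
$$\dot U\le-cU+C\eta^6 .$$
So no neuron leaves $\mathcal N$ before $t_*$. After a time $t$ spent in $\mathcal N$, a neuron has $U\le\nu e^{-ct}+C\eta^6$.

The seeds start in $\mathcal N$. Their mass at time $t\le t_*$ is therefore at least $c_\alpha D_0^{1+\kappa}e^{(2\beta-\nu/2)t}$. It is also at most one, so
$$t_*\le\frac{1+\kappa}{2\beta-\nu/2}\log\frac1{D_0}+C_\alpha. \tag{12}$$

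A neuron outside $\mathcal N$ at time $t$ has been outside throughout $[0,t]$. Its mass has thus grown at rate at most $2\beta-\nu$. Choose $\kappa$ so that
$$\kappa':=1-(1+\kappa)\frac{2\beta-\nu}{2\beta-\nu/2}>0 .$$
Then, at every time $t\le t_*$,
$$\text{the neurons outside both } J \text{ and } \mathcal N \text{ have mass at most } C_\alpha D_0^{\kappa'}. \tag{13}$$

*Step 3: leaving the plateau.* Inside $\mathcal N$, mass grows at rate at least $\beta$. With (13), this gives
$$D(t)\le D(t_*)e^{-\beta(t_*-t)}+C_\alpha D_0^{\kappa'}.$$
Insert this into the equality in (9) and use (12). For small $D_0$ we obtain $D(t_*)\ge c\eta^6$.

Let $J_-$ consist of the neurons outside $J$ that lie in $\mathcal N$ at time $t_*-C\log(1/\eta)$. For $C$ large, they lie in $\Omega_-(\eta)$ at time $t_*$. By (13) and (5), the neurons outside $J\cup J_-$ have mass at most $C_\alpha D_0^{\kappa'}$ on $[t_*,t_*+\eta^{-1/2}]$. In particular, $c\eta^6\le P_-(t_*)\le\eta^6$.

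Lemma 8 now applies from time $t_*$, with $J_+=J$ and $r=C\eta$. It gives $\mathcal L\le C\eta^2\le\varepsilon$ by time $t_*+\eta^{-1/2}$. The bound on the time follows from (12). ∎

**Proof of Theorem 4.** For one neuron, put
$$N=|(\xi_0,\xi)|,\qquad Z=(\xi_0,\ v\cdot\xi)/N,\qquad \lambda=\sqrt{1-|Z|^2}=|\xi^\perp|/N .$$
The vector $Z$ is independent of $N$ and has density $\frac{d-1}{2\pi}\lambda^{d-3}$ on the unit disc. In particular, $\Pr(\lambda\le t)=t^{d-1}$.

The charge equals $N\sqrt{\alpha/(md)}\;\chi_\tau(Z)$, where
$$\chi_\tau(Z)=\tau Z_1+\Psi(Z_2v+\lambda e)$$
and $e\perp v$ is a unit vector. This function is continuous in $(\tau,Z)$. Writing $t=-\xi_0/|\xi|$, we have $\lambda=\sin\theta/\sqrt{1+t^2}$, and $\chi_\tau\le0$ if and only if $\tau t\ge\psi(\theta)$. Since $\theta_0>\pi/2$, it follows that
$$\max\{\lambda:\ \chi_{\tau_\infty}(Z)\le0\}=1/\rho .$$
Since $\psi$ is strictly decreasing, a maximizer is a limit of points where $\chi_{\tau_\infty}<0$.

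Choose $\varepsilon'<\varepsilon/2$ with $\rho+2\varepsilon'\le(\rho-2\varepsilon')^{1+\kappa}$. By compactness, there are $\zeta>0$ and a nonempty open subset $B$ of the disc such that, for large $d$:

- a neuron with $\lambda\ge1/(\rho-\varepsilon')$ is $\zeta$-regular and positive;
- a neuron with $Z\in B$ is $\zeta$-regular and negative, and has $\lambda\ge1/(\rho+\varepsilon')$.

The total mass tends to $\alpha$ in probability.

*Part 1.* The probability that some neuron has $\lambda<1/(\rho-\varepsilon')$ is at most $m(\rho-\varepsilon')^{1-d}$, which tends to zero. Apply part 1 of Theorem 2.

*Part 2.* Put $D_0=(\rho-2\varepsilon')^{-d}$. The neurons with $\lambda<1/(\rho-\varepsilon')$ have expected mass $O((\rho-\varepsilon')^{-d})$. By Markov's inequality, their mass is at most $D_0$ with probability tending to one.

The number of neurons with $Z\in B$ and $N^2\ge d/2$ is binomial. Its mean is at least $cm(\rho+\varepsilon')^{-d}$, which tends to infinity. Each such neuron has mass at least $c\alpha/m$. So, with probability tending to one, their total mass is at least
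$$(\rho+2\varepsilon')^{-d}\ge D_0^{1+\kappa}.$$
Apply Proposition 10 with $2\alpha$ in place of $\alpha$.

*The He ratio.* If $m\ge d^2$, then $\tau_d\to0$ and the argument above applies. If $m\le d^2$ and $m\to\infty$, Gaussian tail bounds show that $\max_j|a_j|/|w_j|$ and $\max_j|\cos\theta_j|$ tend to zero in probability. The total mass again tends to $\alpha$. All neurons are then positive and $\zeta(\beta)$-regular, and Theorem 2 applies. ∎

## Appendix E. Proof of Theorem 5

The new target is within distance $\delta$ of the leaky ReLU target, so $\nabla g$ changes by at most $\delta$. The proofs of Lemma 7, Lemma 8 and (10) already allow errors of size $\alpha$, $r^2$ and $\eta^3$, respectively. They are unaffected if $\delta$ is smaller than these numbers. It therefore suffices to find a trap within $C\delta$ of $(1,v)$, with constants in (8) that depend only on $\beta$.

Let $u_*$ maximize $\langle f^*,\phi_u\rangle$ on the unit sphere, and let $\gamma$ be the maximum. Then $\nabla g_*(u_*)=0$ and $g_*(u_*)=0$. We have
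$$1\ge K(u_*,v)\ge\gamma\ge\langle f^*,\phi_v\rangle\ge1-C\delta^3 .$$
So $|1-\gamma|\le C\delta^3$ and $|u_*-v|\le C\delta^{3/2}$.

Let $\delta_i\le C\delta$ be the angle between $u_*$ and $-v_i$, and let $\bar\delta=\sum_ic_i\delta_i$. Stationarity gives $\Pi_{u_*}k(u_*,v)=\sum_ic_i\Pi_{u_*}k(u_*,v_i)$. By (3),
$$|u_*-v|\le C\sum_ic_i\delta_i^2\le C\delta\bar\delta .$$

Let $u(t)$ be a unit-speed great circle starting at $u_*$, and put $y(t)=g_*(u(t))$. Then $y(0)=y'(0)=0$. By homogeneity and (4),
$$Q:=y''+y=n(v)-\gamma\,n(u_*)-\sum_ic_in(v_i).$$
The function $n$ is Lipschitz, and $n(\cdot)$ is comparable to $|\Pi_{u(t)}\cdot|$. Hence, for $0\le t\le\theta\le1$,
$$Q(t)\le C\delta\bar\delta+C\delta^3t-c\sum_ic_i|t-\delta_i|,\qquad |Q(t)|\le C(\theta+\bar\delta).$$
Solving for $y$ gives
$$y(\theta)=\int_0^\theta Q(t)\sin(\theta-t)\,dt,\qquad y'(\theta)=\int_0^\theta Q(t)\cos(\theta-t)\,dt,$$
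$$u_*\cdot\nabla g_*(u(\theta))=y\cos\theta-y'\sin\theta=-\int_0^\theta Q(t)\sin t\,dt .$$
The three weights are comparable to $\theta-t$, $1$ and $t$. Under each of them, the average of $|t-\delta_i|$ over $[0,\theta]$ is at least $c(\theta+\delta_i)$, by equivalence of norms on affine functions. For small $\delta$, each weighted average of $Q$ is therefore at most $-c(\theta+\bar\delta)$. We conclude that
$$c\theta^2(\theta+\bar\delta)\le-y(\theta)\le C\theta^2(\theta+\bar\delta),\qquad y'(\theta)\le-c\theta(\theta+\bar\delta),\qquad u_*\cdot\nabla g_*\ge0 .$$
These inequalities imply (8). ∎
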